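\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\sfs}{\mathsf{s}}
\newcommand{\sfL}{\mathsf{L}}
\newcommand{\bfr}{\mathbf{r}}
\newcommand{\bfc}{\mathbf{c}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\bfzero}{\mathbf{0}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\sk}{\mathsf{sk}}
\newcommand{\ini}{\mathsf{ini}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\modp}{~\mathrm{mod}~}
\newcommand{\rnd}[1]{\left\lceil #1\right\rfloor}

\title{A Short Proof of Residue Disclosure and State Recovery\\ for Encrypted State Observers}
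\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Jang, Lee and Kim on encrypted state observers.
The theorem says that their encryption scheme, defined over a prime modulus, discloses the residue signal of the observer.
It also says that the quantized state estimate is decrypted exactly whenever the residue is below a threshold, provided that the attack is sparse, the nominal signals are bounded and unaffected by the attack, the quantization is fine, and the scale factor and the modulus are large enough.
We first bound the state estimate by one triangle inequality modulo $q$, without using observability or convergence of the observer.
Then, we obtain the disclosure from one induction in the original coordinates, without a normal form or zero-dynamics.
The ciphertexts and the constants are those of the original theorem.
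Under redundant observability, the accompanying detection theorem follows in a few more lines.
\end{abstract}

\section{Introduction}

Homomorphic encryption lets an untrusted server run a controller or an observer without seeing the signals it processes \citep{KF15,Kim22}.
Such a server is poorly placed to notice a corrupted sensor, because the residue signal on which a detector relies is a ciphertext too.

For single-input single-output (SISO) controllers, \citet{SISO} removed this obstacle by cancelling part of the mask of a Learning With Errors (LWE) ciphertext, so that the residue comes out unmasked.
\citet{JLK} carried the idea over to an observer with many sensors, some of which are attacked.
Their main result, Theorem~8, states that the residue is disclosed, and that the state estimate can be decrypted exactly while the residue is small.
They reach it through a normal form over $\bbZ_q$, a description of all output-zeroing inputs, and an existence and uniqueness result based on the zero-dynamics (their Proposition~5, Lemma~6 and Proposition~7).
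Its recovery part is stated under the assumptions of a separate detection theorem (their Theorem~4).

In this paper, we derive the main theorem from two short lemmas and use none of those four results.
The first lemma concerns recovery.
Exact decryption requires the estimate to be small, but does not require it to be accurate.
Modulo $q$, the estimate is the estimate of an uncorrupted set of sensors minus a block of the residue, and both are small.
Since reduction modulo $q$ never increases the norm, overflow in the corrupted part of the observer need not be examined.

The second lemma concerns disclosure.
We compute the cancellation directly from the mask that the encrypted state currently carries.
The mask then stays in the kernel of a fixed matrix, which takes one induction to check.
This produces the same ciphertexts as the original construction (Remark~\ref{rem:same}), so the theorem is proved for the original scheme.

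The observer, the scheme and both theorems are due to \citet{JLK}, and the tools below are classical.
Zeroing an output through its first nonzero Markov parameter goes back to system inversion \citep{Sil69} and is treated in discrete time by \citet{TSM05}.
The kernel just mentioned is a controlled invariant subspace \citep{BM92}, and \citet[Lemma~2]{SISO} already argue without a change of coordinates when the relative degree is zero.
Comparison with an uncorrupted set of sensors is standard in resilient estimation \citep{CWH15,LSE18}.
Lifting a system from $\bbZ_q$ to $\bbZ$, and removing LWE errors by scaling and rounding, are standard in encrypted control \citep{KSH23,Kim22}.
Our contribution is the shorter route.
The text of \citet{JLK} cited here defers its proofs to a longer version that we have not seen, so our comparison is with its chain of statements and with the SISO proof written out by \citet{SISO}.

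\medskip
\textit{Notation:}
We write $[p]:=\{1,\ldots,p\}$, $\|\cdot\|$ for the (induced) infinity-norm, and $\rnd{\cdot}$ for entrywise rounding to a nearest integer.
Semicolons stack blocks vertically, and $v_\Lambda$ is the stack of the blocks $v_i$, $i\in\Lambda$.
For a real matrix, $(\cdot)^\dagger$ is the Moore--Penrose inverse.
The symbol $\equiv$ always means entrywise congruence modulo $q$.

\section{Preliminaries and Problem Setting}

\subsection{Modular Arithmetic and LWE based Encryption}

Let $\bbZ_q:=\bbZ\cap[-q/2,q/2)$, and let $c\modp q$ be the representative of $c$ with entries in $\bbZ_q$.
Any other representative of an entry has absolute value at least $q/2$.
Hence, for integer vectors $c\equiv c'$,
\begin{equation}\label{eq:short}
\|c\modp q\|\le\|c'\|,\qquad\text{and}\qquad c\modp q=c'\ \text{ if }\ \|c'\|<q/2 .
\end{equation}

In the scheme of \citet{Reg09} with secret key $\sk\in\bbZ_q^N$, a message vector $\mu$ is encrypted as $[\mu+b,\ \mathsf{A}]\modp q$.
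Here, $\mathsf{A}$ is a random matrix and $b\equiv\mathsf{A}\,\sk+e$ is the \emph{mask}.
All we use about the integer error vector $e$ is that $\|e\|\le\Delta$.

\subsection{Problem Setting}

The plant is
\begin{equation*}
x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+a(t),\qquad x(0)=x_\ini,
\end{equation*}
with $x(t)\in\bbR^n$, $u(t)\in\bbR^m$, $y(t)\in\bbR^p$, and an attack $a(t)\in\bbR^p$ of arbitrary size.
The input is nominal, by which we mean that it does not depend on $a$, and the attack-free data
\begin{equation*}
v^\circ(t):=[u(t);Cx(t)]
\end{equation*}
are bounded in $t$.
These conventions hold throughout.
Let $C_i$ be the $i$-th row of $C$, let $\calI:=\{i\in[p]\mid a_i(t)=0\text{ for all }t\ge0\}$ be the set of uncorrupted sensors, and fix $k<p$.

\begin{assum}\label{asm:attack}
$|\calI|\ge p-k$.
\end{assum}

\begin{assum}\label{asm:obsv}
The pair $(A,C_\Lambda)$ is observable whenever $\Lambda\subset[p]$ and $|\Lambda|\ge p-k$.
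\end{assum}

\section{Detection over $\bbZ_q$}

We begin by recalling the observer.
For $i\in[p]$, let $(F_i,J_i)$ be the observable part of $(A,C_i)$ in observable canonical form, of dimension $l_i$.
Thus, $\Phi_iA=F_i\Phi_i$ and $C_i=J_i\Phi_i$ for a matrix $\Phi_i\in\bbR^{l_i\times n}$ of full row rank.
If $L_i$ is the last column of $F_i$, then $\bar F_i:=F_i-L_iJ_i$ has ones on its subdiagonal and zeros elsewhere.
Put $l:=\sum_il_i$, $l_{\max}:=\max_il_i$, and
\begin{equation*}
\Phi:=[\Phi_1;\cdots;\Phi_p],\qquad
\bar F:=\diag(\bar F_1,\ldots,\bar F_p),\qquad
G:=[\Phi B,\ \diag(L_1,\ldots,L_p)].
\end{equation*}
The observer is driven by $[u(t);y(t)]$ through $G$.
Without attack, its state is
\begin{equation}\label{eq:nominal}
\hat z^\circ(t+1)=\bar F\hat z^\circ(t)+Gv^\circ(t),\qquad \hat z^\circ(0)=\hat z_\ini .
\end{equation}
Since $\|\bar F\|\le1$ and $\bar F^{l_{\max}}=\bfzero$, unrolling a recursion with state matrix $\bar F$ leaves at most $l_{\max}$ input terms, so
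\begin{equation}\label{eq:gain}
d(t+1)=\bar Fd(t)+w(t)\quad\Longrightarrow\quad
\|d(t)\|\le\|d(0)\|+l_{\max}\sup_{\tau\ge0}\|w(\tau)\| .
\end{equation}
In particular, $\hat z^\circ$ is bounded.
Let $M$ be any number with $\|\hat z^\circ(t)\|\le M$ for all $t$; the constant $M$ of \citet{JLK} is one.

Let $\calP$ be the family of subsets of $[p]$ of size $p-k$, and let $\calP':=\calP\cup\{[p]\}$.
For scale factors $\sfs_1,\sfs_2\in(0,1]$, put $\sfs:=\sfs_1^2\sfs_2$, $\bar G:=\rnd{G/\sfs_1}$, and $\overline{\Phi_\Lambda^\dagger}:=\lceil\Phi_\Lambda^\dagger/\sfs_1\rfloor$ for $\Lambda\in\calP'$.
The quantized observer is
\begin{equation}\label{eq:quant}
\bar z(t+1)=\bar F\bar z(t)+\bar G\bar v(t)\modp q,\qquad \bar z(0)=\bar z_\ini,
\end{equation}
where $\bar z_\ini:=\rnd{\hat z_\ini/(\sfs_1\sfs_2)}\modp q$ and $\bar v(t):=\rnd{[u(t);y(t)]/\sfs_2}\modp q$.
Its estimates and residues are
\begin{equation*}
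\bar x_\Lambda(t):=\overline{\Phi_\Lambda^\dagger}\bar z_\Lambda(t)\modp q,\qquad
\bar x(t):=\bar x_{[p]}(t),\qquad
\bar r_\Lambda(t):=\bar x_\Lambda(t)-\bar x(t)\modp q .
\end{equation*}
The residue signal $\bar r(t)\in\bbZ_q^{n_r}$, $n_r:=n|\calP|$, is the stack of $\bar r_\Lambda(t)$ over $\Lambda\in\calP$.
It has the form $\bar r(t)=\bar H\bar z(t)\modp q$ for an integer matrix $\bar H$.

Given $\epsilon>0$, define
\begin{gather*}
\kappa:=\max_{\Lambda\in\calP'}\|\Phi_\Lambda^\dagger\|,\qquad
\tilde z_\ini:=\|\Phi x_\ini-\hat z_\ini\|,\\
\theta(t):=\kappa\tilde z_\ini\cdot\mathbf{1}_{\{t<l_{\max}\}},\qquad
\rho:=\kappa(M+2\tilde z_\ini)+2\epsilon,
\end{gather*}
where $\mathbf{1}$ denotes the indicator.
The detector tests whether
\begin{equation}\label{eq:test}
\sfs\|\bar r(t)\|\le2\theta(t)+\epsilon .
\end{equation}

The following lemma provides small integer representatives of the estimates, whatever the modulus is.

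\begin{lem}\label{lem:lift}
For any $\epsilon>0$, there exist $\sfs_1',\sfs_2'>0$, independent of $q$ and $a$, such that the following hold for $\sfs_1<\sfs_1'$, $\sfs_2<\sfs_2'$, and $t\ge0$.
\begin{enumerate}
\item If $\Lambda\in\calP'$ and $\Lambda\subset\calI$, then there is an integer vector $\chi_\Lambda(t)\equiv\bar x_\Lambda(t)$ with
\begin{equation}\label{eq:approx}
\|\sfs\chi_\Lambda(t)-\Phi_\Lambda^\dagger\hat z^\circ_\Lambda(t)\|\le\epsilon/2 .
\end{equation}
\item If, in addition, $\Lambda\in\calP$ and \eqref{eq:test} holds at $t$, then
\begin{equation}\label{eq:size}
\|\bar x(t)\|\le\|\chi_\Lambda(t)-\bar r_\Lambda(t)\|\le\rho/\sfs-1/2 .
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
Run \eqref{eq:quant} over $\bbZ$ and without attack:
\begin{equation*}
\zeta(t+1)=\bar F\zeta(t)+\bar G\rnd{v^\circ(t)/\sfs_2},\qquad \zeta(0)=\rnd{\hat z_\ini/(\sfs_1\sfs_2)} .
\end{equation*}
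Rounding preserves zero entries, so the $i$-th block of \eqref{eq:quant} is driven by $u$ and $y_i$ only.
Hence, $\bar z_i\equiv\zeta_i$ for $i\in\calI$, and $\chi_\Lambda:=\overline{\Phi_\Lambda^\dagger}\zeta_\Lambda\equiv\bar x_\Lambda$.

The difference $d:=\sfs_1\sfs_2\zeta-\hat z^\circ$ obeys the recursion in \eqref{eq:gain} with $\|d(0)\|\le\sfs_1\sfs_2/2$ and
\begin{equation*}
w=(\sfs_1\bar G)\bigl(\sfs_2\rnd{v^\circ/\sfs_2}\bigr)-Gv^\circ .
\end{equation*}
Let $(\sfs_1,\sfs_2)\to(0,0)$.
Since $v^\circ$ is bounded, $w\to\bfzero$ uniformly in $t$, and then so does $d$ by \eqref{eq:gain}.
Since $\hat z^\circ$ is bounded, $\sfs\chi_\Lambda=(\sfs_1\overline{\Phi_\Lambda^\dagger})(\hat z^\circ_\Lambda+d_\Lambda)$ tends to $\Phi_\Lambda^\dagger\hat z^\circ_\Lambda$ uniformly in $t$.
These quantities involve neither $q$ nor $a$, and $\calP'$ is finite.
We can therefore choose $\sfs_1',\sfs_2'$ so that \eqref{eq:approx} holds and also $\sfs\le\epsilon$.

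By the definition of the residue, $\bar x\equiv\chi_\Lambda-\bar r_\Lambda$, so \eqref{eq:short} gives the first inequality in \eqref{eq:size}.
For the second, \eqref{eq:approx} and \eqref{eq:test} give
$\sfs\|\chi_\Lambda-\bar r_\Lambda\|\le(\kappa M+\epsilon/2)+(2\kappa\tilde z_\ini+\epsilon)=\rho-\epsilon/2\le\rho-\sfs/2$.
\end{proof}

The detection theorem is an immediate consequence.
It is included for completeness and is not used in Section~\ref{sec:enc}.

\begin{thm}[{\citealp[Theorem~4]{JLK}}]\label{thm:detect}
Suppose that Assumption~\ref{asm:obsv} holds.
Let $\epsilon>0$, $\sfs_1<\sfs_1'$, and $\sfs_2<\sfs_2'$ be as in Lemma~\ref{lem:lift}.
\begin{enumerate}
\item If $\calI=[p]$, then \eqref{eq:test} holds for all $t\ge0$.
\item If Assumption~\ref{asm:attack} holds, $q>2\rho/\sfs$, and \eqref{eq:test} holds at $t$, then $\|x(t)-\sfs\bar x(t)\|\le3\theta(t)+2\epsilon$.
\end{enumerate}
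\end{thm}

\begin{proof}
The signal $\Phi x$ obeys the recursion in \eqref{eq:nominal}, so $\hat z^\circ(t)-\Phi x(t)=\bar F^t(\hat z_\ini-\Phi x_\ini)$.
Assumption~\ref{asm:obsv} gives $\Phi_\Lambda^\dagger\Phi_\Lambda=I$ for $\Lambda\in\calP'$.
Thus, \eqref{eq:approx} yields $\|\sfs\chi_\Lambda-x\|\le\theta+\epsilon/2$ whenever $\Lambda\subset\calI$.
If $\calI=[p]$, then \eqref{eq:short} gives $\sfs\|\bar r_\Lambda\|\le\sfs\|\chi_\Lambda-\chi_{[p]}\|\le2\theta+\epsilon$ for every $\Lambda\in\calP$.
For the second claim, take $\Lambda\in\calP$ with $\Lambda\subset\calI$.
Then $\bar x=\chi_\Lambda-\bar r_\Lambda$ by \eqref{eq:size} and \eqref{eq:short}, so $\|x-\sfs\bar x\|\le(\theta+\epsilon/2)+(2\theta+\epsilon)$.
\end{proof}

\section{Detection over Encrypted Data}\label{sec:enc}

From now on, $q$ is prime.
We first cancel the mask of one component of the residue, and then prove the main theorem.

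\subsection{Mask Cancellation over $\bbZ_q$}\label{subsec:cancel}

All equalities in this subsection are over the field $\bbZ_q$.
Fix $j\in[n_r]$, and let $h:=\bar H^{(j)}$ be the $j$-th row of $\bar H$.
The original scheme is defined when $h$ has a \emph{relative degree} $\nu\ge1$, that is,
\begin{equation}\label{eq:reldeg}
h\bar F^i\bar G=\bfzero\quad(0\le i<\nu-1),\qquad \Sigma:=h\bar F^{\nu-1}\bar G\ne\bfzero .
\end{equation}
The remaining case is covered in Remark~\ref{rem:degenerate}.
Put $T_2:=[h;h\bar F;\cdots;h\bar F^{\nu-1}]$, and take any $\Sigma^\dagger$ and $V_2$ with $\Sigma\Sigma^\dagger=1$ and $T_2V_2=I$.
Such a $V_2$ exists because, by \eqref{eq:reldeg}, the matrix $T_2[\bar F^{\nu-1}\bar G\Sigma^\dagger,\ldots,\bar F\bar G\Sigma^\dagger,\bar G\Sigma^\dagger]$ is lower triangular with ones on its diagonal.

Let $b_\ini\in\bbZ_q^l$ and $b_v(t)\in\bbZ_q^{m+p}$ be the masks of the initial state and the inputs.
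Define the corrections $\tilde b_\ini$ and $\tilde b_v(t)$, together with the corrected state mask $\beta(t)$, by
\begin{equation}\label{eq:corr}
\begin{aligned}
\tilde b_\ini&:=T_2b_\ini, &
\beta(0)&:=b_\ini-V_2\tilde b_\ini,\\
\tilde b_v(t)&:=h\bar F^\nu\beta(t)+\Sigma b_v(t),\qquad &
\beta(t+1)&:=\bar F\beta(t)+\bar G\bigl(b_v(t)-\Sigma^\dagger\tilde b_v(t)\bigr).
\end{aligned}
\end{equation}

The following lemma is all that disclosure requires.

\begin{lem}\label{lem:cancel}
For all $t\ge0$, $T_2\beta(t)=\bfzero$. In particular, $h\beta(t)=0$.
\end{lem}

\begin{proof}
The claim holds at $t=0$ because $T_2V_2=I$.
Suppose that it holds at $t$.
By \eqref{eq:reldeg}, $h\bar F^i\beta(t+1)=h\bar F^{i+1}\beta(t)=0$ for $i<\nu-1$, and
$h\bar F^{\nu-1}\beta(t+1)=h\bar F^\nu\beta(t)+\Sigma b_v(t)-\tilde b_v(t)=0$.
\end{proof}

\begin{rem}\label{rem:same}
The corrections \eqref{eq:corr} are those of \citet[equations~(20), (22) and (23)]{JLK}.
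The coordinates used there are given by an invertible matrix $[T_1;T_2]$ with inverse $[V_1,V_2]$.
Its last $\nu$ rows produce the output and its shifts, so they form our $T_2$.
With the blocks $S_1=T_1\bar FV_1$, $S_3=T_1\bar G$, and $\Psi=h\bar F^\nu V_1$ of the transformed system, the definition there reads $\tilde b_\ini=T_2b_\ini$ and
\begin{equation*}
\tilde b_v(t)=\Psi b_\xi(t)+\Sigma b_v(t),\quad
b_\xi(t+1)=S_1b_\xi(t)+S_3\bigl(b_v(t)-\Sigma^\dagger\tilde b_v(t)\bigr),\quad
b_\xi(0)=T_1b_\ini .
\end{equation*}
Lemma~\ref{lem:cancel} gives $\beta=V_1T_1\beta$, and $T_1V_2=\bfzero$.
Hence, \eqref{eq:corr} implies exactly these equations for $b_\xi:=T_1\beta$, and they determine $\tilde b_v$ recursively.
\end{rem}

\subsection{Encrypted Observer and Main Theorem}

Fix a scale factor $\sfL\in\bbN$.
Let the masks be $b_\ini\equiv\mathsf{A}_\ini\sk+e_\ini$ and $b_v(t)\equiv\mathsf{A}_v(t)\sk+e_v(t)$, with errors of norm at most $\Delta$.
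For each $j\in[n_r]$, with the corrections \eqref{eq:corr} for that $j$, the ciphertexts are
\begin{align*}
\bfc^{(j)}_\ini&:=\bigl[\sfL\bar z_\ini+b_\ini-V_2\tilde b_\ini,\ \ \mathsf{A}_\ini,\ \ V_2\tilde b_\ini\bigr]\modp q,\\
\bfc^{(j)}(t)&:=\bigl[\sfL\bar v(t)+b_v(t)-\Sigma^\dagger\tilde b_v(t),\ \ \mathsf{A}_v(t),\ \ \Sigma^\dagger\tilde b_v(t)\bigr]\modp q,
\end{align*}
and decryption is $\Dec'(\bfc):=\bfc\,[1;-\sk;1]\modp q$.
The encrypted observer is
\begin{equation}\label{eq:encobs}
\bfz^{(j)}(t+1)=\bar F\bfz^{(j)}(t)+\bar G\bfc^{(j)}(t)\modp q,\qquad \bfz^{(j)}(0)=\bfc^{(j)}_\ini .
\end{equation}
The encrypted residue $\bfr(t)$ has the rows $\bar H^{(j)}\bfz^{(j)}(t)\modp q$, $j\in[n_r]$, and $\bfr_1(t)$ denotes its first column.

We can now state and prove the main theorem.

\begin{thm}[{\citealp[Theorem~8]{JLK}}]\label{thm:main}
Consider the observers \eqref{eq:quant} and \eqref{eq:encobs} with a prime modulus $q$.
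\begin{enumerate}
\item For all $t\ge0$, $\bfr_1(t)=\sfL\bar r(t)\modp q$.
\item Under Assumption~\ref{asm:attack}, for any $\epsilon>0$, there exist $\sfs_1',\sfs_2'>0$ with the following property.
Let $\sfs_1<\sfs_1'$, $\sfs_2<\sfs_2'$, and
\begin{equation}\label{eq:params}
\sfL>2\left(\frac{\kappa}{\sfs_1}+\frac l2\right)\bigl(1+l_{\max}\|\bar G\|\bigr)\Delta,\qquad
q>\sfL\left(2\,\frac{\kappa(M+2\tilde z_\ini)+2\epsilon}{\sfs_1^2\sfs_2}+\frac12\right).
\end{equation}
Then, at every $t$ at which \eqref{eq:test} holds, and for all $j\in[n_r]$,
\begin{equation*}
\rnd{\frac{\overline{\Phi^\dagger}\,\Dec'(\bfz^{(j)}(t))\modp q}{\sfL}}
=\overline{\Phi^\dagger}\bar z(t)\modp q=\bar x(t).
\end{equation*}
\end{enumerate}
\end{thm}

\begin{proof}
(1) By \eqref{eq:quant} and \eqref{eq:corr}, $\sfL\bar z+\beta$ has the same initial value and the same recursion modulo $q$ as the first column of $\bfz^{(j)}$, so the two are congruent.
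Multiplying by $\bar H^{(j)}$ removes $\beta$, by Lemma~\ref{lem:cancel}, and leaves the $j$-th entry of $\sfL\bar r$.

(2) Take $\sfs_1',\sfs_2'$ from Lemma~\ref{lem:lift}, and multiply \eqref{eq:encobs} on the right by $[1;-\sk;1]$.
The corrections in the first and last columns cancel, so $\Dec'(\bfz^{(j)})\equiv\sfL\bar z+e$, where $e$ is defined over $\bbZ$ by $e(t+1)=\bar Fe(t)+\bar Ge_v(t)$ and $e(0)=e_\ini$.
Therefore,
\begin{equation*}
\overline{\Phi^\dagger}\,\Dec'(\bfz^{(j)}(t))\equiv\sfL\bar x(t)+\eta,\qquad \eta:=\overline{\Phi^\dagger}e(t).
\end{equation*}
The matrix $\overline{\Phi^\dagger}$ has $l$ columns, so $\|\overline{\Phi^\dagger}\|\le\kappa/\sfs_1+l/2$.
By \eqref{eq:gain}, $\|e(t)\|\le(1+l_{\max}\|\bar G\|)\Delta$.
Hence, \eqref{eq:params} gives $\|\eta\|<\sfL/2$.
Assumption~\ref{asm:attack} provides $\Lambda\in\calP$ with $\Lambda\subset\calI$, so \eqref{eq:size} applies and
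\begin{equation*}
\|\sfL\bar x(t)+\eta\|<\sfL\bigl(\|\bar x(t)\|+1/2\bigr)\le\sfL\rho/\sfs<q/2 .
\end{equation*}
By \eqref{eq:short}, the numerator in the claim equals $\sfL\bar x(t)+\eta$.
Since $\|\eta/\sfL\|<1/2$, dividing by $\sfL$ and rounding gives $\bar x(t)$.
\end{proof}

The proof uses slightly less than the original statement assumes.
Assumption~\ref{asm:obsv} plays no role, and the term $1/2$ in the bound on $q$ can be dropped.
Observability enters only in Theorem~\ref{thm:detect}, which relates the recovered vector $\bar x(t)$ to the plant state.

\begin{rem}\label{rem:degenerate}
If a row $h$ has no relative degree, then $h\bar F^i\bar G\equiv\bfzero$ for all $i\ge0$, and \citet{JLK} do not define the corrections.
In that case, let the rows of $T_2$ be a basis of the span of $h,h\bar F,h\bar F^2,\ldots$ over $\bbZ_q$, let $T_2V_2\equiv I$, and leave the inputs uncorrected.
Then $h\beta(t)\equiv h\bar F^t\beta(0)\equiv0$, and the proof of Theorem~\ref{thm:main} applies unchanged.
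\end{rem}

\section{Conclusion}

We have reproved the disclosure and recovery theorem for the encrypted state observer of \citet{JLK}, for the same ciphertexts and with the same constants.
Disclosure follows from one induction on the mask.
Under a sparse attack, bounded nominal signals, and the stated parameter bounds, recovery at times when the residue test is passed follows from a triangle inequality modulo $q$ and the usual bound on the encryption error.
Since the scheme is unchanged, the argument has no bearing on its security.

\end{document}
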